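# A QUARTIC CONVEX ON THE CUBE WITH NO SMALL SEMIDEFINITE REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf K$ be a compact convex set defined by polynomials that are concave on $\mathbf K$ and satisfy Slater's condition. We determine the degree at which such a set can fail to have a semidefinite representation (SDr) of polynomial size. For $m$ constraints of degree at most three in $n$ variables, there is an explicit SDr of size $O(mn)$. In degree four this fails. For every large $N$ there is a quartic polynomial, convex on $[-1,1]^N$, whose truncated epigraph over that cube needs an SDr of size at least $\exp(N^c)$, even if an error $c$ is allowed. Here $c>0$ is an absolute constant. Convexity of the quartic is asserted only on the cube.

*Key words and phrases.* Convex sets; semidefinite representation; extension complexity; convex polynomials; sums of squares.

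## 1. Introduction

A semidefinite representation is useful in computation only if it is small. We say that $\Omega\subset\mathbb R^n$ has an SDr of *size* $r$ if
$$\Omega=\Big\{x:\ \exists\,y,\quad A_0+\sum_i x_iA_i+\sum_j y_jB_j\succeq0\Big\}$$
for some real symmetric $r\times r$ matrices. We consider compact convex sets
$$\mathbf K=\{x\in\mathbb R^n:\ g_j(x)\ge0,\ j=1,\dots,m\}.\tag{1.1}$$
Much is known about existence.

- Lasserre [10] obtained an explicit SDr from certificates of bounded degree for affine functions (the S-BDR and PP-BDR properties). He also obtained approximate SDrs of any accuracy.
- Helton and Nie [5] proved that an SDr exists when the $g_j$ are concave *on* $\mathbf K$, under a curvature condition.
- Scheiderer [16] found convex semialgebraic sets with no SDr.

Lasserre pointed out that representations of reasonable order cannot be expected for general convex hulls, since they would solve hard optimization problems. He proposed concave constraints as the case in which they might exist. That obstruction is absent when the $g_j$ are concave on a box containing $\mathbf K$, because a gradient then gives a separating hyperplane. For polynomial-time minimization of globally convex polynomials, see [17].

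The main lower bounds on size concern combinatorial sets. They begin with Lee, Raghavendra and Steurer [12], and include recent bounds for constraint satisfaction [8] and for the matching polytope [14]. We know of no published superpolynomial bound for sets defined by polynomially many constraints of fixed degree that are concave on the set.

**Contribution.** We locate the threshold for constraints that are concave on $\mathbf K$.

I. In degree at most three, under Slater's condition, there is always an explicit SDr of size $O(mn)$ (Theorem 1).

II. One quartic constraint, concave on a cube, together with the constraints of the cube, can force size $\exp(N^c)$ (Theorem 2). This holds for every SDr and for approximations of constant accuracy. In particular, the relaxations of [10] need order $N^{\Omega(1)}$ (Corollary 3).

The second result is the main one. Its proof uses a convex quartic with a narrow valley whose position depends on a vector of labels. No vector of labels places the valley at two different points, but a small SDr cannot certify this. If the valley could occupy two suitably chosen points, a tangent inequality of the quartic would fail.

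Several tools have precedents. The planted distribution follows the ideas of pairwise independence [9] and pseudo-calibration [2, 6]. Replacing a factorization by a sum of squares of low degree originates in [12]. Lemma 11 is a Gaussian counterpart of an approximation theorem on the cube in [19], and Lemma 10 uses an argument in the style of [13]. We prove the versions that we need.

## 2. I. Constraints of degree three

### 2.1. Notation and definitions

We write $\nabla^2f(x)[\delta]$ for the second derivative in direction $\delta$, and
$$D_f(x,y):=f(x)-f(y)-\nabla f(y)^T(x-y).$$
Given $y=(y_\alpha)_{|\alpha|\le3}$, let $L_y$ be the linear functional $X^\alpha\mapsto y_\alpha$, applied entrywise to matrices. Let $M_1(y)=L_y\big((1,X)(1,X)^T\big)$. A matrix polynomial is *s.o.s.* if it equals $Q^TQ$ for a matrix polynomial $Q$.

### 2.2. A small SDr

With $[X,-I]$ denoting an $n\times(n+1)$ matrix, put
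$$G_j(X):=-[X,-I]^T\,\nabla^2g_j(X)\,[X,-I].$$
The next result uses that the Hessian of a cubic is affine, as Ahmadi and Zhang [1] do in their study of local minima.

**Theorem 1.** *Let $\mathbf K$ in (1.1) be compact and convex, and let Slater's condition hold. Suppose that $\deg g_j\le3$ and $\nabla^2g_j\preceq0$ on $\mathbf K$ for all $j$. Then*
$$y_0=1,\quad L_y(X)=x,\quad M_1(y)\succeq0,\quad L_y(g_j)\ge0,\quad L_y(G_j)\succeq0\quad(j\le m)$$
*is an SDr of $\mathbf K$ of size $n+1+m(n+2)$.*

*Proof.* If $x\in\mathbf K$, then $y=(x^\alpha)$ is feasible. Conversely, let $(x,y)$ be feasible, and let a linear function $h$ attain its minimum over $\mathbf K$ at $u$. If $x_0$ is a Slater point, then $\nabla g_j(u)^T(x_0-u)>0$ for every active $j$. So Karush–Kuhn–Tucker multipliers $\lambda_j\ge0$ exist. With $z=X-u$, Taylor's formula gives
$$h(X)-h(u)=\sum_j\lambda_j\Big(g_j(X)-\tfrac13z^T\nabla^2g_j(u)z+\tfrac16(1,u)^TG_j(X)(1,u)\Big).$$
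Applying $L_y$ gives $h(x)\ge h(u)$. As $h$ was arbitrary, $x\in\mathbf K$. □

## 3. II. Constraints of degree four

**Theorem 2.** *There is $c>0$ such that, for every sufficiently large $N$, there is a polynomial $f$ of degree four in $N$ variables with the following properties.*

(a) *On $[-1,1]^N$ one has $\nabla^2f\succ0$ and $|f|\le1/2$.*

(b) *Let $\mathbf K=\{(x,t)\in[-1,1]^{N+1}:t-f(x)\ge0\}$. If*
$$\mathbf K\subseteq\Omega\subseteq\mathbf K+c\,[-1,1]^{N+1},$$
*then every SDr of $\Omega$ has size at least $\exp(N^c)$.*

The set $\mathbf K$ does have an SDr, by [5, Theorem 2].

**Corollary 3.** *Describe the cube by the constraints $1-X_i^2\ge0$. If the S-BDR or PP-BDR property holds for this $\mathbf K$ with order $r$, then $r\ge N^c/(2\log(N+3))$. The same bound holds for the order $r_\epsilon$ in [10, Theorem 6] when $\epsilon\le c$.*

*Proof.* The representations of order $r$ in [10, Theorems 2 and 6] have size at most $(N+3)^{2r}$. □

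For a finite set $I$, we give $\mathbb R^I$ the *averaged* inner product, with norm $|\cdot|$. A quartic form $T$ is identified with its symmetric 4-linear form, so that $\nabla^2T(x)[\delta]=12\,T(x,x,\delta,\delta)$. A symmetric tensor $s\in\mathbb R^{I^4}$ defines the form $\langle s,x^{\otimes4}\rangle$. Put
$$E(x)=|x|^4,\qquad\Lambda(x)=\operatorname{avg}_i x_i^4.$$
Each of these is the integral of $x_{i_1}x_{i_2}x_{i_3}x_{i_4}$ against a symmetric probability measure on $I^4$ with uniform one-dimensional marginals.

The constants $L,\ell,\theta,C,\eta$ are chosen in this order, and then $n\to\infty$.

### 3.1. A model quartic

Let $L\ge4$, let $\ell$ be even, and put $k=L\ell$. Let $\mathcal X$ be the cube of symmetric tensors in $\mathbb R^{[n]^k}$ with entries in $[-1,1]$. For a quartic form $s$ on $\mathbb R^{[n]}$, define a quartic form on symmetric $k$-tensors by
$$P_s:=3E+L\,s^{\otimes(k-\ell)}\otimes(\Lambda-3E)+\big(2L-\tfrac83\big)s^{\otimes k}.\tag{3.1}$$
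In the middle term, $\Lambda-3E$ acts on the last $\ell$ indices.

**Lemma 4.** *Let $s=\sigma a^{\otimes4}$ with $|a|=1$ and $|\sigma|\le1$. For symmetric $x,\delta$ with $|x|\le1$,*
$$\nabla^2P_s(x)[\delta]\ge-36|\delta|^2/L.$$

*Proof.* Put $A=a^{\otimes\ell}$, $\kappa=\sigma^\ell\in[0,1]$ and $\omega=\kappa^{L-1}$. Split the $k$ indices into $L$ blocks of length $\ell$. Write $x=x_0+x_1+x_2$ according as zero, one, or more blocks lie in $A^\perp$, and do the same for $\delta$. Set
$$p_i=\langle x_i,\delta_i\rangle,\qquad B_{ij}=|x_i|^2|\delta_j|^2+|x_j|^2|\delta_i|^2+4p_ip_j.$$
Then $B_{ij}\ge2|p_ip_j|+4p_ip_j\ge\max(2p_ip_j,6p_ip_j)$, and
$$H:=3E(x,x,\delta,\delta)=3(p_0^2+p_1^2+p_2^2)+B_{01}+B_{02}+B_{12}.$$
With $q=p_1+p_2$, it follows that
$$H\ge3p_0^2+2p_0q+3q^2\ge\tfrac83p_0^2,\qquad H-B_{01}+2p_0p_1-\tfrac83p_0^2\ge3\big(\tfrac{p_0}3+q\big)^2.\tag{3.2}$$

Let $w,w'$ be the contractions of $x,\delta$ with $A^{\otimes(L-1)}$. By symmetry,
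$$|w|^2=|x_0|^2+|x_1|^2/L,\qquad\langle w,w'\rangle=p_0+p_1/L,$$
and similarly for $|w'|^2$. Hence
$$\Lambda(w,w,w',w')\ge\langle w,w'\rangle^2\ge p_0^2+\frac{2p_0p_1}L,\qquad 3E(w,w,w',w')\le3p_0^2+\frac{B_{01}}L+\frac{3|\delta|^2}{L^2}.$$
Therefore $P_s(x,x,\delta,\delta)+3|\delta|^2/L$ is at least
$$\omega\big(H-B_{01}+2p_0p_1-\tfrac83p_0^2\big)+(1-\omega)H-2L\omega(1-\kappa)p_0^2.$$
This is nonnegative by (3.2), since $1-\omega\ge(L-1)(1-\kappa)\omega$ and $\frac83(L-1)\ge2L$. □

On symmetric tensors, a high power of any $s$ in the unit ball is close to a power of a rank-one tensor. This extends Lemma 4 to the whole ball.

**Lemma 5.** *Given $L$, for all large even $\ell$ the following holds. For every $n$ and every symmetric $s\in\mathbb R^{[n]^4}$ with $|s|\le1$,*
$$\nabla^2P_s(x)[\delta]\ge-37|\delta|^2/L\qquad(x\in\mathcal X,\ \delta\text{ symmetric}).$$

*Proof.* Let the unit vector $a$ maximize $|s(a)|$, and put $\sigma=s(a)$. We claim that
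$$R_j:=s^{\otimes j}-(\sigma a^{\otimes4})^{\otimes j}$$
is $O(j^{-1/8})$ on any four symmetric unit $j$-tensors, uniformly in $s$ and $n$.

Suppose first that $j(1-\sigma^2)\ge j^{1/4}$. Let $\lambda$ be the operator norm of $s$ as a map from one factor to the other three, attained at the unit vector $u$. The four projections onto $u$ commute, so $\sigma^2\ge s(u)^2\ge1-4(1-\lambda^2)$. Both terms of $R_j$ are then bounded by $\lambda^j\le\exp(-j^{1/4}/8)$.

Suppose next that $j(1-\sigma^2)<j^{1/4}$. Decompose each of the $4j$ factors as $\mathbb Ra\oplus a^\perp$. The orthogonal components are indexed by patterns $(U_1,\dots,U_4)$, where $U_i\subset[j]$ lists the factors of the $i$th argument that lie in $a^\perp$. We have $s(a,a,a,t)=0$ for $t\perp a$. So $R_j$ involves only nonempty patterns in which no index belongs to exactly one $U_i$.

By Markov's inequality, the patterns with $|\bigcup U_i|>\sqrt j$ carry squared norm at most $j^{-1/4}$. For a product of four symmetric unit tensors, the squared norms of the components form a probability law. Under it the $U_i$ are independent, and uniform given their sizes. If all sizes are at most $\sqrt j$, a random element of one $U_i$ lies in another with probability at most $3/\sqrt j$. The claim follows by Cauchy–Schwarz.

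Fixing the last $\ell$ indices of $x\in\mathcal X$ gives symmetric slices $x_i$ with $|x_i|\le1$. For $T\in\{\Lambda,E\}$ we obtain
$$|(R_{k-\ell}\otimes T)(x,x,\delta,\delta)|\le O(\ell^{-1/8})\int|\delta_{i_3}||\delta_{i_4}|\le O(\ell^{-1/8})|\delta|^2.$$
Now apply Lemma 4. □

### 3.2. Sparse forms with labels

Let $C$ be odd and $m=\lceil n^{5/4}\rceil$. Elements of $[n]$ are called *sites*. A *row* is a list of $4C+3$ distinct sites, grouped into $C$ quadruples and three extra sites.

Take $m$ rows, with quadruples $\alpha_{lj}$ and signs $\varepsilon_{lj}=\pm1$. For a tensor $h$ with symmetrization $\bar h$, and for *labels* $v\in[-1,1]^m$, put
$$g_l(h)=\frac1{\sqrt C}\sum_{j=1}^C\varepsilon_{lj}\bar h(\alpha_{lj}),\qquad S_v(h)=\frac1{b_Cm}\sum_{l=1}^mv_lg_l(h).$$
We regard $S_v$ as a quartic form. The normalizing constant is
$$b_C=\frac2\pi\int_0^\infty\frac{1-(1-t^2/2C)_+^{C+1}}{t^2}\,dt,$$
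and $b_C\to\sqrt{2/\pi}$ as $C\to\infty$. Define
$$f_v(x):=P_{S_v}(x)+19|x|^2/L.$$
Call $\varepsilon$ *good* if $f_v$ is convex on $\mathcal X$ for every $v\in[-1,1]^m$.

**Lemma 6.** *Let $\ell$ be as in Lemma 5. The rows can be chosen so that, as $n\to\infty$:*

(a) *every nonempty set of at most $n^{1/3}$ rows contains a row that shares at most two sites with the rest of the set;*

(b) *a fraction $o(1)$ of the pairs of rows intersect;*

(c) *a fraction $1-o(1)$ of the sign vectors are good.*

*Proof.* Choose the rows and signs independently and uniformly. Part (b) holds with probability $1-o(1)$ by Markov's inequality.

If $j$ rows violate (a), at least $3j/2$ of their entries repeat an earlier entry. With $w=4C+3$, the expected number of such sets is at most
$$(em/j)^j\,2^{wj}\,(2wj/n)^{3j/2}=O(n^{-1/12})^j.$$
So (a) holds with probability $1-o(1)$.

For (c), we first replace $S_v$ by a dense tensor, using the duality behind the dense model theorem [15]. Define the seminorm $q(h)=\mathbb E|g_1(h)|/b_C$, where the sites are now drawn independently. Put $B=\sqrt C/b_C$. Then $q(h)\le B\operatorname{avg}_\alpha|h(\alpha)|$.

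Also $q(h)\le|h|$. To see this, let $|h|=1$ and add one more independent summand to $g_1(h)$, which cannot decrease its mean absolute value. Each summand has characteristic function at least $1-t^2/2C$, and $C+1$ is even. Now use
$$\mathbb E|Y|=\frac2\pi\int_0^\infty(1-\mathbb E\cos tY)\,t^{-2}dt.$$

Let $\mathcal S=\{s:\langle s,h\rangle\le q(h)\text{ for all }h\}$. Its support function is $q$. Its elements are symmetric, have $|s|\le1$, and have entries bounded by $B$.

Let $\mathcal H$ be the convex hull of the products $w_1\otimes\dots\otimes w_4$ with $w_i\in\{\pm1\}^n$. Symmetrization, the contraction principle [11, Chapter 4], and a union bound over these $2^{4n}$ products give
$$\mathbb E\sup_{h\in\mathcal H}\Big(\frac1{b_Cm}\sum_l|g_l(h)|-q(h)\Big)=O\big(\sqrt{n/m}\big).$$
(The distinctness of the sites in a row contributes $O(1/n)$.) By the minimax theorem, with probability $1-o(1)$, every $v$ has some $s\in\mathcal S$ such that $R=S_v-s$ is $o(1)$ on $\mathcal H$, uniformly in $v$.

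Let $\mu$ be the symmetrized empirical measure of the quadruples. The coefficients of $S_v$ are dominated by $B\mu$. By the matrix Bernstein inequality [18], with probability $1-o(1)$ the two-dimensional marginal of $\mu$ is within $o(1)$ of the uniform one, in operator norm on $L^2$.

Given unit vectors $\delta,\delta'$, split each into its entries of modulus at most $T$ and the rest. The second part has mean absolute value at most $1/T$. So for $x,x'\in[-1,1]^n$,
$$|R(x,x',\delta,\delta')|\le T^2o(1)+4B/T+o(1).$$
Letting $T\to\infty$ slowly, we get for all $\delta,\delta'$
$$|R(x,x',\delta,\delta')|\le o(1)|\delta||\delta'|.\tag{3.3}$$

Replace $S_v$ by $s$ in (3.1), one factor at a time. Each difference is a tensor product of $R$ with forms dominated by bounded multiples of probability measures. The two-dimensional marginals of these measures have operator norm at most $2$. Applying (3.3) to the slices of $x$ and $\delta$, and integrating over the other indices, gives
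$$|(P_{S_v}-P_s)(x,x,\delta,\delta)|\le o(1)|\delta|^2\qquad(x\in\mathcal X).$$
By Lemma 5, $\varepsilon$ is good with probability $1-o(1)$. Averaging gives rows with all three properties. □

We fix such rows from now on.

### 3.3. Reduction to degree four

The polynomial $f_v(x)$ has high degree in $(v,x)$ and is not jointly convex. We repair both defects one monomial at a time.

**Lemma 7.** *Let $\chi(v)=\pm v_1\cdots v_j$ with $j\le k$, let $p(y)=y_1y_2y_3y_4$, and let $0<\gamma<1/2$. There is a polynomial $\psi$ of degree at most four in $v\in[-1,1]^j$, $y\in[-1,1]^4$ and $2^j+3$ auxiliary variables ranging over a box, such that:*

(a) *$\nabla^2\psi[\delta]>\chi(v)\nabla^2p(y)[\delta_y]$ on the whole box, for all $\delta\ne0$;*

(b) *each $(v,y)$ with $v\in\{\pm1\}^j$ has a canonical extension to the box, and the extensions of $(v,y)$ and $(v,y')$ satisfy $D_\psi\le\chi(v)D_p(y,y')+24\gamma$;*

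(c) *the coefficients of $\psi$ are bounded by $\gamma^{-O_k(1)}$.*

*Proof.* Introduce $\lambda_\sigma\in[0,1]$ for $\sigma\in\{\pm1\}^j$, and $u\in[0,1]$. Put $w=(v,\lambda,u)$ and
$$Q(w)=\sum_\sigma\lambda_\sigma(1-\lambda_\sigma)+\Big(1-\sum_\sigma\lambda_\sigma\Big)^2+\Big\|v-\sum_\sigma\lambda_\sigma\sigma\Big\|^2+\Big(u-\sum_{\chi(\sigma)=1}\lambda_\sigma\Big)^2,$$
where $\|\cdot\|$ is the usual Euclidean norm. On the box, $Q\ge0$. It vanishes exactly when $v$ is a sign vector, $\lambda$ is its indicator, and $2u-1=\chi(v)$.

Introduce also $X,X'\in[0,2]$, and put $z=(y,X,X')$. Define
$$\begin{aligned}p_0&=(X-X'+1-2u)\,y_2y_3y_4,\\ V&=Q(w)+(1-u)X+uX'+(X+X'-1-y_1)^2,\\ W&=(1-u)X^2+uX'^2+(X+X'-1-y_1)^2,\\ \psi&=p_0+\gamma\|z\|^2+M_1V\|z\|^2+M_2W+M_3\|w\|^2.\end{aligned}$$
The canonical extensions are the zeros of $V$ in the box. There $X=u(1+y_1)$ and $X'=(1-u)(1+y_1)$. For fixed $v$ they depend affinely on $y$, and along them $\psi=\chi(v)p(y)+\gamma\|z\|^2+\text{const}$. This gives (b).

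For (a), first let $\delta$ be a unit vector in the $z$-variables. Put
$$J=\nabla_z^2W[\delta]\ge0,\qquad G=\nabla_z^2p_0[\delta]-\chi(v)\nabla^2p(y)[\delta_y].$$
If $V=J=0$, then $\delta$ is tangent to the family of canonical extensions, so $G=0$. By compactness, $G\ge-\gamma/2-M_1(V+J)$ for large $M_1$.

The function $V$ is convex in $z$, and $|\nabla_zV\cdot\delta|=O(\sqrt J)$. Thus $\nabla_z^2(V\|z\|^2)[\delta]\ge2V-O(\sqrt J)$. For large $M_2$ we get
$$\nabla_z^2\psi[\delta]-\chi(v)\nabla^2p(y)[\delta_y]\ge\gamma.$$
A Schur complement then gives (a) for large $M_3$.

Finally, the set of $(\gamma,M_1,M_2,M_3)$ for which (a) holds is semialgebraic. So the $M_i$ can be chosen bounded by a power of $1/\gamma$. □

Expand the terms of (3.1) that contain $S_v$, without collecting monomials:
$$f_v(x)=3|x|^4+19|x|^2/L+\sum_\beta c_\beta\,\chi_\beta(v)\,x_{\beta_1}x_{\beta_2}x_{\beta_3}x_{\beta_4}.$$
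The weights $c_\beta>0$ do not depend on $\varepsilon$, and $\sum c_\beta\le C^{O_k(1)}$. Under these weights, each label occurring in $\chi_\beta$ comes from a uniformly distributed row.

Apply Lemma 7 with $\gamma=(C\sum c_\beta)^{-1}$, using new auxiliary variables for each $\beta$, and put
$$F_\varepsilon:=3|x|^4+19|x|^2/L+\sum_\beta c_\beta\psi_\beta.$$
This is a quartic on a box of dimension $n^{O_k(1)}$. By Lemma 7(a), **if $\varepsilon$ is good, then $\nabla^2F_\varepsilon\succ0$ on the box.** The sum of the absolute values of its coefficients is bounded independently of $n$.

### 3.4. A planted distribution

Put $\rho=1-1/(6k)$. Give each site $i$ a *state* $(a_i,e_i,\tau_i)$, with all components independent. Here $a_i$ is a uniform sign, $e_i\in\{0,1\}$ has mean $\rho$, and $\tau_i$ is uniform in a finite cyclic group chosen below. The site is *erased* if $e_i=0$.

The *first view* of a site is $a_i$, and its *second view* is $(a_ie_i,\tau_i)$. Under the *null law*, the signs $\varepsilon$ are uniform and independent of the states.

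Consider one row. Let $\nu_j$ be the number of erased sites in its $j$th quadruple, and let $\tau$ be the sum of the $\tau_i$ over its three extra sites. For $0\le i\le4$, put
$$z_j=\varepsilon_j\prod_{i'\in\alpha_j}a_{i'},\qquad N_i=\#\{j:\nu_j=i\},\qquad Y_i=\sum_{\nu_j=i}z_j,\qquad Z=\sum_iY_i.$$

**Lemma 8.** *Fix $\theta\in(0,1)$. For large odd $C$ there are labels $v,v'\in\{\pm1\}$ and a conditional law of the signs of the row given its states, with the following properties. The label $v$ depends only on the signs and first views, and $v'$ only on the signs and second views. Under this planted law:*

(a) *the signs, the first views, and the full states of any two sites jointly have the null law, and the same holds with second views in place of first views;*

(b) *$\mathbb P(v\ne v')\le20\exp(-\sqrt C/2)$;*

(c) *$\mathbb E[v'Y_1]=0$, and as $C\to\infty$,*
$$\frac{\mathbb E[v'Z]}{b_C\sqrt C}\to\theta,\qquad\frac{\mathbb E[v'Y_0]}{b_C\sqrt C}\to\theta\rho^2.$$

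*Proof.* Call $(e,Y)$ *typical* if $|N_i-\mathbb EN_i|\le C^{3/4}$ and $|Y_i|\le C^{3/4}$ for all $i$. By Hoeffding's inequality, this fails with null probability at most $20\exp(-\sqrt C/2)$. Put
$$W=\sum_iiY_i,\qquad U=6Y_0+3Y_1+Y_2,\qquad\text{so that}\qquad\sum_ii^2Y_i=2U-12Z+7W.$$

1. *The labels.* Choose $t>0$ with $2e^{-t^2/2}-1=\theta$. Let $v=\operatorname{sign}Z$ if $|Z|>t\sqrt C$, and $v=-\operatorname{sign}Z$ otherwise. For typical $e$ we have $6N_0+3N_1+N_2\sim6\rho^2C$ and $N_0\sim\rho^4C$. So under the null law, by the central limit theorem and uniformly in typical $e$,
$$\begin{aligned}\mu(e)&:=\mathbb E[vU\mid e,\text{typical}]\sim6\theta\rho^2\sqrt{2C/\pi},\\ \mu'(e)&:=\mathbb E[\operatorname{sign}(Y_0)U\mid e,\text{typical}]\sim6\rho^2\sqrt{2C/\pi}.\end{aligned}$$
Put $\theta_e=\mu(e)/\mu'(e)\in(0,1)$ for these $e$, and $\theta_e=0$ otherwise. These numbers are rational. So we can choose the cyclic group, and a sign $v'$ depending on $((N_i)_i,Y_0,\tau)$, whose mean over $\tau$ is $\theta_e\operatorname{sign}Y_0$.

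Given $e$ and typicality, the symmetry $Y\mapsto-Y$ shows that $v$ and $v'$ are unbiased, and that
$$\mathbb E[U\mid e,v,\text{typical}]=v\mu(e),\qquad\mathbb E[U\mid e,v',\text{typical}]=v'\mu(e).\tag{3.4}$$

2. *The planted law.* Draw $(e,Y,\tau)$ from the null law, and keep it if it is atypical. Otherwise let $v=v(Y)$. Draw $(Y',\tau')$ from the null law conditioned on $e$, on typicality, and on $v'=v$. Round $U(Y)-v\mu(e)$ at random, without bias, to an adjacent even integer $\xi$. Set
$$Y_0''=Y_0',\qquad Y_1''=Y_1',\qquad Y_2''=Y_2'+\xi.$$
Determine $Y_3'',Y_4''$ from $Z(Y'')=Z(Y)$ and $W(Y'')=W(Y)$.

This linear system has determinant one, so $Y_i''\equiv N_i\pmod2$. Also $Y_i''=O(C^{3/4})$, so $|Y_i''|\le N_i$ for large $C$. Output $(e,Y'',\tau')$. Both of its labels equal $v$, which proves (b).

In either case, choose $z$ uniformly with the prescribed sums, choose $a$ independently, and set $\varepsilon_j=z_j\prod_{i\in\alpha_j}a_i$. Choose the three extra $\tau_i$ uniformly given their sum.

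On the typical event, both $(e,Y)$ and $(e,Y',\tau')$ have their null laws. By (3.4), $\mathbb E[U(Y'')\mid e,Y]=U(Y)$ and $\mathbb E[\xi\mid e,Y',\tau']=0$. Hence under the planted law:

- (i) $(e,Z,W)$ has its null law, and $\mathbb E[U\mid e,Z]$ has its null value;
- (ii) $(e,\tau,Y_0,Y_1)$ has its null law, and $\mathbb E[Y_2\mid e,\tau,Y_0]=0$.

In particular the states have the right distribution. Part (c) follows from (i), (ii) and (b).

3. *Proof of (a).* The law of $(z,e)$ is invariant under permuting the quadruples, and under permuting the sites within a quadruple. So the law of any two of the $e_i$, given $z$, is determined by the conditional means, given $Z$, of
$$\sum_{z_j=\pm1}\nu_j,\qquad\text{products of two such sums},\qquad\sum_{z_j=\pm1}\nu_j^2.$$
These have their null values by (i). Any two of the $\tau_i$ are independent of $(e,\tau,z)$. This proves (a) for first views.

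The signs, the second views and two full states reveal $z_j$ whenever $\nu_j=0$. In addition they reveal at most two $z_j$ with $\nu_j=1$, or one with $\nu_j=2$. Every other sign is masked by an unseen uniform $a_i$. By (ii), the revealed $z_j$ are uniform given $(e,\tau)$. □

Plant the signs of the $m$ rows independently, given the states of all sites. Write $\mathbb E_*$ for the resulting expectation. Put $b=(a_ie_i)_i$, $x=a^{\otimes k}$ and $y=b^{\otimes k}$. Let $\mathbf p$ and $\mathbf p'$ be the canonical extensions of $(v,x)$ and $(v',y)$ to the box of $F_\varepsilon$. For fixed $\varepsilon$, the point $\mathbf p$ depends only on first views, and $\mathbf p'$ only on second views.

**Lemma 9.** (a) *The signs of any $n^{1/3}$ or fewer rows, together with all first views, have the null law. The same holds for second views.*

(b) *The constants $L,\ell,\theta,C$ can be chosen, with $\ell$ as in Lemma 5, so that $\mathbb E_*D_{F_\varepsilon}(\mathbf p,\mathbf p')\le-1/50$ for all large $n$.*

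*Proof.* (a) The density of these signs given the states is a product over the rows. Pick a row as in Lemma 6(a), and integrate over the unseen parts of its unshared sites. By Lemma 8(a), its factor becomes $1$. Repeat with the remaining rows.

(b) By Lemmas 7(b), 7(c) and 8(b),
$$\mathbb E_*D_{F_\varepsilon}(\mathbf p,\mathbf p')\le\mathbb E_*D_{f_{v'}}(x,y)+24/C+C^{O_k(1)}e^{-\sqrt C/2}.$$
Disjoint rows are independent, so Lemma 6(b) gives a law of large numbers for averages over rows. Let $n\to\infty$, then $C\to\infty$, then $\theta\to1$. By Lemma 8(c),
$$S_{v'}(a)\to1,\qquad S_{v'}(b)\to\rho^2,\qquad S_{v'}(b,b,b,a)\to\rho^2.$$
For the last limit, note that $g_l(b\otimes b\otimes b\otimes a)=(Y_0+Y_1/4)/\sqrt C$.

Also $|b|^2=\langle a,b\rangle=\Lambda(b)=\Lambda(b,b,b,a)\to\rho$. So $P=P_{S_{v'}}$ satisfies
$$P(x)\to\tfrac13,\qquad P(y)\to\rho^{2k}\Big(\tfrac13+L(\rho^{-\ell}-1)\Big),\qquad P(y,y,y,x-y)\to0.$$
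As $L\to\infty$, the middle limit tends to $\frac12e^{-1/3}>0.358$, uniformly in $\ell$. The quadratic term of $f_{v'}$ adds at most $19/L$. Since $\frac13-0.358<-\frac1{50}$, the result follows. □

### 3.5. Noise and sums of squares

In this subsection, $L^p$ norms refer to standard Gaussian measure in any dimension, and matrices carry the Frobenius norm. Let
$$T_tV(x)=\mathbb E_{x'}V\big(e^{-t}x+\sqrt{1-e^{-2t}}\,x'\big).$$
This operator multiplies the Hermite component $V_j$ of degree $j$ by $e^{-tj}$. We use hypercontractivity [7]: $\|V_j\|_p\le(p-1)^{j/2}\|V_j\|_2$ for $p\ge2$, also for Hilbert-valued $V$.

**Lemma 10.** *For $t>0$ and $\Delta\in\mathbb N$ there is an operator $\mathcal JV=V_0+\sum_{j=1}^\Delta\mu_jV_j$, with real $\mu_j$, such that every Hilbert-valued $V\in L^4$ satisfies*
$$\|T_tV-\mathcal JV\|_4\le C_te^{-c_t\Delta}\|V\|_4.$$
*The positive constants $C_t,c_t$ depend only on $t$.*

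*Proof.* By density we may assume that $V$ is a polynomial. Put $h(z)=\sum z^jV_j$. For $0\le u<1$, let $RV(x,x')=V(\sqrt u\,x+\sqrt{1-u}\,x')$, and let $\Pi_j$ project onto degree $j$ in $x'$. Checking on Hermite polynomials gives
$$h^{(j)}(u)/j!=(1-u)^{-j}R^*\Pi_jRV.$$
On $L^4$, the maps $R$ and $R^*$ are contractions, and $\|\Pi_j\|\le3^{j/2}$. Hence $\|h(z)\|_4\le2\|V\|_4$ on the open neighbourhood of $[0,e^{-t}]$ of radius $(1-e^{-t})/4$.

Map the unit disc conformally onto this neighbourhood by $\varphi$, with $\varphi(0)=0$ and $\varphi'(0)>0$. The Taylor coefficients of $h\circ\varphi$ have norm at most $2\|V\|_4$. The constant term is $V_0$, and the $i$th coefficient is a fixed real combination of $V_1,\dots,V_i$. Truncate at order $\Delta$ and evaluate at $\varphi^{-1}(e^{-t})$. □

**Lemma 11.** *Let $\eta>0$ and $\kappa\ge\log(3r)$. Let $A$ be a measurable function with values in symmetric $r\times r$ matrices, with $0\preceq A\preceq I$. There is an s.o.s. matrix polynomial $S$ of degree $O_\eta(\kappa^2)$ with $\|T_\eta A-S\|_2\le e^{-\kappa}$.*

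*Proof.* 1. *A halving inequality.* For $X,Y\succeq0$ we have $\operatorname{tr}(X-Y)^4\le\|X^2-Y^2\|^2$. Indeed, in an eigenbasis of $X-Y$ with eigenvalues $\lambda_i$, one has $(X^2-Y^2)_{ii}=\lambda_i(X+Y)_{ii}$ and $(X+Y)_{ii}\ge|\lambda_i|$.

Now let $X\succeq0$ be a bounded random matrix. Put $M=\mathbb EX^2$ and $R=M-(\mathbb EX)^2$. Then $0\preceq R\preceq M$ and $R\preceq\mathbb E(X-\sqrt M)^2$. Therefore
$$\|R\|^2\le\mathbb E\operatorname{tr}(X-\sqrt M)^4\le\mathbb E\|X^2\|^2-\|M\|^2\le\mathbb E\|X^2\|^2-\|R\|^2.\tag{3.5}$$

2. *Iteration.* Put $J=\lceil10\kappa\rceil$ and $s=\eta/(2J)$. Define
$$A_0=A,\qquad V^{(j)}=T_s\sqrt{A_j},\qquad A_{j+1}=T_sA_j-(V^{(j)})^2.$$
Then $0\preceq A_j\preceq I$, and (3.5) gives $\|A_J\|_2^2\le2^{-J}r$. Moreover,
$$T_\eta A=T_{\eta/2}A_J+\sum_{j<J}T_{t_j}\big((V^{(j)})^2\big),\qquad t_j=\eta-(j+1)s\ge\eta/2.$$

3. *One summand.* Fix $V=V^{(j)}$ and $t=t_j$. Let $W_i^t(x,x')$ be the component of degree $i$ in $x'$ of $V(e^{-t}x+\sqrt{1-e^{-2t}}\,x')$. For an integer $d$, put $W=\sum_{i\le d}W_i^t$. Then
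$$T_t(V^2)=\mathbb E_{x'}W^TW+R,\qquad0\preceq R\preceq I.$$
Only components of $V$ of degree greater than $d$ contribute to $R$. So $\|R\|_2^2\le\mathbb E\operatorname{tr}R\le re^{-2sd}$.

Checking on Hermite polynomials gives $W_i^t=(1+e^{-t})^{i/2}\,T_{t/2}W_i^{t/2}$, where $T$ acts in $x$. Thus $W=T_{\eta/4}W'$, with $\mathbb E_{x'}\|W'(x,x')\|^2\le2^dr$ for all $x$. Regard $W$ as a Hilbert-valued function of $x$. Lemma 10 gives a polynomial $Q$ of degree $\Delta$ in $x$ with
$$\|W-Q\|_4\le O_\eta\big(e^{-c_{\eta/4}\Delta}\,2^{d/2}\sqrt r\big).$$
The matrix polynomial $\mathbb E_{x'}Q^TQ$ is s.o.s. Its $L^2$ distance from $\mathbb E_{x'}W^TW$ is at most $\|W-Q\|_4(\|W\|_4+\|Q\|_4)$.

Take $d$, and then $\Delta$, to be sufficiently large multiples of $\kappa^2$, and sum over $j$. □

### 3.6. Proof of Theorem 2

Fix the constants as in Lemma 9(b). Identify the box of $F_\varepsilon$ affinely with a cube $[-1,1]^{N_0}$. Choose $M_0$, independent of $n$, that bounds $|F_\varepsilon|$ and $\sum_i|\partial_iF_\varepsilon|$ there. Put $f=F_\varepsilon/(2M_0)$, and let $c\le1/(400M_0)$. Every good $\varepsilon$ gives part (a).

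Let $r=\lceil\exp(n^{1/13})\rceil$. Suppose that for every good $\varepsilon$, some $\Omega$ as in (b) has an SDr of size at most $r$. We derive a contradiction for large $n$.

1. *Factorization.* Fix a good $\varepsilon$. The affine function
$$(z,t)\mapsto2M_0\big(t-f(\mathbf p')-\nabla f(\mathbf p')^T(z-\mathbf p')\big)+\tfrac1{100}$$
is nonnegative on $\Omega$. Its value at $(\mathbf p,f(\mathbf p))\in\Omega$ is
$$M:=D_{F_\varepsilon}(\mathbf p,\mathbf p')+\tfrac1{100}.$$
Restrict the linear matrix inequality to its minimal face and apply semidefinite duality, as in [4]. This gives $M=\langle A,B\rangle$, where $A,B\succeq0$ have size at most $r+1$, $A$ depends only on first views, and $B$ only on second views.

We rescale the factors (compare [3]). Restrict to the span of the ranges of the matrices $A$. By a congruence, make the element of maximal determinant in their convex hull equal to $I$. Then $\operatorname{tr}A\le r+1$ and $\operatorname{tr}B\le\max M=O(1)$.

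2. *Gaussian coordinates.* Encode each first view, second view and sign by the interval containing a standard Gaussian variable. Call the three resulting vectors $\xi,\xi',\zeta$. Extend the planted law by drawing each Gaussian independently within its interval.

By Lemma 9(a), $\mathbb E_*$ agrees with the product Gaussian expectation on sums of functions of $(\xi,\zeta)$ that each involve at most $n^{1/3}$ rows. The same holds for $(\xi',\zeta)$.

3. *A certificate of low degree.* Let $\eta>0$ be fixed, to be chosen in step 5. Apply Lemmas 10 and 11 with noise $\eta$ and a suitable $\Delta=O_\eta(\log^2r)$. We obtain
$$\mathcal JA=S_A+R_A,\qquad\mathcal JB=S_B+R_B,$$
where all terms have degree at most $\Delta$, $S_A$ and $S_B$ are s.o.s., and $\|R_A\|_2,\|R_B\|_2\le r^{-3}$. Then
$$\widetilde M:=\langle\mathcal JA,\mathcal JB\rangle=\langle S_A,S_B\rangle+\langle R_A,\mathcal JB\rangle+\langle S_A,R_B\rangle.$$
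Put
$$\alpha(\xi)=r^4\|R_A\|^2+\frac{\|S_A\|^2}{4r^4},\qquad\beta(\xi')=r^4\|R_B\|^2+\frac{\|\mathcal JB\|^2}{4r^4}.$$
Their means are $O(r^{-2})$. Completing squares gives
$$\widetilde M+\alpha+\beta=h^T\Gamma h,\qquad\Gamma\succeq0,\tag{3.6}$$
where $h$ lists the orthonormal Hermite polynomials of degree at most $\Delta$ in $(\xi,\xi')$. Its length is $H\le(2n+1)^\Delta$. Integrating (3.6) over independent $\xi,\xi'$ gives $\operatorname{tr}\Gamma=O(1)$.

4. *Dependence on the signs.* Set $\alpha,\beta,\Gamma$ equal to zero when $\varepsilon$ is not good, and let $G(\zeta)$ be the indicator of goodness. Then (3.6) holds for all $\zeta$, with $G\widetilde M$ in place of $\widetilde M$.

Apply Lemmas 10 and 11 again, now to $\Gamma(\zeta)$. We get an operator $\mathcal J'$ in $\zeta$, of degree
$$\Delta'=O_\eta(\Delta^2\log^2n)=O_\eta(n^{4/13}\log^2n)=o(n^{1/3}),$$
such that $\mathcal J'\Gamma=S+R$. Here $S$ is s.o.s., $\deg R\le\Delta'$, and $\|R\|_2\le(nH7^\Delta)^{-1}$.

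By step 2, $\mathbb E_*\mathcal J'\alpha$ and $\mathbb E_*\mathcal J'\beta$ are $O(r^{-2})$, and $\mathbb E_*\|R\|^2=\|R\|_2^2$. Hölder's inequality and hypercontractivity give $(\mathbb E_*\|h\|^4)^{1/2}\le H7^\Delta$. So $|\mathbb E_*h^TRh|\le1/n$. Since $h^TSh\ge0$ everywhere, applying $\mathcal J'$ to (3.6) yields
$$\mathbb E_*\,\mathcal J'(G\widetilde M)\ge-o(1).\tag{3.7}$$

5. *Removing the noise.* Each term of $F_\varepsilon$ involves a bounded number of rows and sites. So $M$ is a linear combination of products $\Phi(\zeta)\chi(\xi)\chi'(\xi')$, with coefficients whose absolute values have bounded sum. Each factor is the indicator of a box in a bounded number of Gaussian coordinates. Up to renaming coordinates, only finitely many such indicators occur, independently of $n$.

The corresponding term of $\mathcal J'(G\widetilde M)$ is $\mathcal J'(G\Phi)\cdot\mathcal J\chi\cdot\mathcal J\chi'$. By Lemmas 6(c) and 10,
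$$\|\mathcal J'(G\Phi)-\Phi\|_2\le\|T_\eta\Phi-\Phi\|_2+o(1),\qquad\|\mathcal J\chi-\chi\|_4\le\|T_\eta\chi-\chi\|_4+o(1),$$
and likewise for $\chi'$. By step 2, these norms are the same under the planted law. Hölder's inequality shows that, for a sufficiently small constant $\eta$,
$$\mathbb E_*\,\mathcal J'(G\widetilde M)\le\mathbb E_*M+\tfrac1{200}+o(1)\le-\tfrac1{200}+o(1).$$
The last inequality is Lemma 9(b). This contradicts (3.7).

So for every large $n$, some good $\varepsilon$ gives the lower bound $\exp(n^{1/13})$ in dimension $N_0=n^{O(1)}$. Given a large $N$, take $n$ to be a small power of $N$, so that $N_0\le N$. Add the terms $z_i^2/N$ to $F_\varepsilon$ for the unused variables, and set these variables to zero in $\mathbf p$ and $\mathbf p'$. The argument is unchanged. Decreasing $c$ completes the proof. □

## 4. Conclusion

For compact convex sets whose constraints are concave on the set and satisfy Slater's condition, degree three guarantees an SDr of polynomial size and degree four does not. The lower bound holds for one quartic constraint on a cube, for every choice of lifting variables, and at constant accuracy.

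The proof uses the bounded domain in Lemmas 6 and 7. It therefore does not decide whether quartics that are convex on all of $\mathbb R^N$ always have an SDr of polynomial size. The construction is also probabilistic, and its exponent $c$ is very small. An explicit example and the correct order of growth remain to be found.
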